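# Critical Width of Quadratic Neural Networks with Several Outputs, With and Without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how wide a two-layer quadratic network with $n$ inputs and $m$ outputs must be for its training cost to have no spurious valleys. For $m\ge2$ the available upper bounds were quadratic in $n$. Three results are proved. (i) Without regularization the critical width is $\Theta(n\min\{m,n\})$, the order needed just to represent every quadratic map. (ii) With a 1-norm penalty it grows as $n2^{\Theta(m)}$ until it reaches order $n^2$. For $m\ge36\log n$ it is $\Theta(mn^2/\kappa)$, where $\kappa=\lceil\log n/\log(m/\log n)\rceil$, although $mn$ neurons always suffice for the optimum. (iii) With a 2-norm penalty it is $\Theta(n)$ for $m\le2$ and $\Theta(n^2\min\{m,n^2\})$ for $m\ge3$. The upper bounds hold for every convex loss. The lower bounds hold for the square loss with Gaussian inputs.

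## I. Introduction

Neural networks are trained by descending a nonconvex cost. A continuous descent cannot leave a connected component of a sublevel set. A component whose values stay above the optimum, called a spurious valley, therefore traps every such method. Adding neurons can remove these valleys, and a basic question is how many are needed.

Quadratic neural networks (QNNs) are a standard model for this question [1], [2]. Venturi, Bandeira and Bruna [3] proved that $n(n+1)/2$ neurons exclude spurious valleys for any number of outputs, and that $2n+1$ suffice for one output. They conjectured that, for other activations too, it is enough to have a constant multiple of the width that represents every function. They left the extension of their argument from matrices to tensors of higher order as future work. Reference [4] sharpened their analysis, again for one output. A QNN with $m\ge2$ outputs is a tensor of order three. Even for $m=2$, the known bounds were of order $n$ from below and $n^2$ from above.

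A similar gap exists with regularization. Reference [5] studied several outputs under 1-norm and group penalties. Reference [6] showed that the 1-norm problem is equivalent to a semidefinite program once there are $O(mn)$ neurons. However, the general theorem of Haeffele and Vidal [7] guarantees descent paths only when the width exceeds $mn(n+1)/2$.

One step taken here resembles the method of Rodrigues, Yetman Van Egmond and Amiri Fard [8], who do not consider valleys. They reduce QNN training to a linear system, and remove the remaining nonlinear constraints by adding the same term to both sides of a difference. Here a loosely analogous cancellation is applied to displacements of the weights. A linear system cancels the first-order effect of a displacement, and the quadratic term that remains is subtracted exactly by a reserved neuron. The 1-norm penalty is a trace when the signs are fixed [6], [8], so the same paths also serve in the regularized problem. The main contributions are:

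1. the order of the critical width without regularization, for all $m$ and $n$ (Theorem IV.1),
2. bounds for the 1-norm penalty that match up to constants for $m\ge36\log n$, and up to the base of an exponential for smaller $m$ (Theorem IV.2),
3. the order of the critical width for the 2-norm penalty, which jumps from $n$ to $n^2$ at the third output (Theorem IV.3).

To the best of our knowledge, the first result is the first bound that is linear in $n$ for a fixed number $m\ge2$ of outputs sharing a hidden layer.

Section II formulates the problem. Section III develops the tools for upper and lower bounds, and Section IV proves the theorems. Section V gives a numerical example, followed by conclusions.

## II. Quadratic Neural Networks with Several Outputs

A QNN of width $p$ has parameters $\theta=(\alpha_j,w_j)_{j=1}^p$, with output weights $\alpha_j\in\mathbb R^m$ and hidden weights $w_j\in\mathbb R^n$. It computes $x\mapsto\sum_j\alpha_j(w_j^Tx)^2$, which is identified with

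$$\Phi(\theta)=\sum_{j=1}^p\alpha_j\otimes w_jw_j^T\in\mathcal F=\mathbb R^m\otimes\mathrm{Sym}_n .$$

The symmetric matrix of output $c$ is written $\Phi_c$, and $D=\dim\mathrm{Sym}_n=n(n+1)/2$. Hidden biases are covered by appending a constant to $x$. The training cost is

$$J(\theta)=\ell(\Phi(\theta))+\beta R(\theta),\qquad R(\theta)=\sum_{j=1}^p\|\alpha_j\|\,|w_j|^2. \tag{1}$$

Here $\ell:\mathcal F\to\mathbb R$ is convex, $\beta\ge0$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the 1-norm or the 2-norm. For unit hidden weights, $R$ is the penalty of [6], [8] in the first case and the group penalty of [5] in the second.

A *spurious valley* is a path component of a set $\{J\le c\}$ on which the infimum of $J$ exceeds its infimum over all parameters. The *critical width* is the largest $p$ at which some convex $\ell$ produces a spurious valley. It is denoted by $p_0$ for $\beta=0$, by $p_1$ for the 1-norm, and by $p_2$ for the 2-norm. The last two do not depend on the value of $\beta>0$.

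A neuron is *active* if $\alpha_j\ne0$ and $w_j\neq0$. A path is *admissible* if $\Phi$ is constant and $\beta R$ is nonincreasing along it. The *rescalings* $(\alpha_j,w_j)\mapsto(t_j^{-2}\alpha_j,t_jw_j)$, $t_j>0$, preserve $\Phi$ and $R$. If all neurons of $\theta$ are active, its rescalings form a closed set.

Throughout, $n\ge11$, logarithms are in base 2, and the constants in asymptotic notation are absolute. Three classical results will be used.

**Lemma II.1.**

(a) [9] A finite family of vectors splits into two linearly independent subfamilies if and only if every subfamily $C$ satisfies $|C|\le2\operatorname{rank}C$.

(b) [10] One can choose linearly independent vectors, one from each of finitely many subspaces, if and only if for every $k$ any $k$ of the subspaces span a space of dimension at least $k$.

(c) [11, Ch. II, §6] A real symmetric matrix that depends analytically on $t\in[0,1]$ has a real orthonormal eigenbasis that depends continuously on $t$. □

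**Remark II.2.** Diagonalizing each $\Phi_c$ represents $\Phi$ with at most $mn$ neurons. For the 1-norm, this representation has $R=\sum_c\|\Phi_c\|_*$, which is the least possible value by the triangle inequality for the nuclear norm. Conversely, representing all of $\mathcal F$ requires $p(m+n)\ge mD$, and hence $p=\Omega(n\min\{m,n\})$.

## III. Bounds on the Width of a Spurious Valley

The first lemma reduces upper bounds to the removal of neurons. Pruning followed by interpolation is a standard scheme [3], [7], [12], [13].

**Lemma III.1.** Let $Q\le P$. Suppose that every $\theta$ has an admissible path to a point with at most $P$ active neurons. Suppose also that for every $\theta$ there is $\hat\theta$ with at most $Q$ active neurons, $\Phi(\hat\theta)=\Phi(\theta)$ and $J(\hat\theta)\le J(\theta)$. Then all sublevel sets of $J$ are path connected for $p\ge P+Q$. For $Q=P$ the second hypothesis follows from the first.

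*Proof.* An inactive neuron can be moved to $(0,w)$, for any $w$, while remaining inactive. Placing it at $(0,w_j)$ and transferring $\alpha_j$ to it linearly relocates neuron $j$ without changing $\Phi$ or $R$.

Consider two points with at most $P$ and $Q$ active neurons. Relocate these neurons to the first $P$ and the last $Q$ positions, respectively. Then use the inactive neurons to give both points the same hidden weights. Since $J$ is convex in the output weights, it does not exceed its larger end value on the segment between them.

Now take $\theta$ and $\theta'$ in a sublevel set. Prune $\theta$ and join the result to $\hat\theta$. Do the same for $\theta'$, and join $\hat\theta$ to $\hat\theta'$. □

The next lemma is the source of all lower bounds. Let $\|T\|_{\mathcal F}^2=\mathbb E|T(x)|^2$ for standard Gaussian $x$. Given a linear functional $G$ on $\mathcal F$, define

$$\varphi(\alpha,w)=\beta\|\alpha\||w|^2-G(\alpha\otimes ww^T),\qquad \Psi(\theta)=\sum_j\varphi(\alpha_j,w_j).$$

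Any expression that is linear in $\alpha$ and a quadratic form in $w$ can serve as $G(\alpha\otimes ww^T)$.

**Lemma III.2.** Suppose that $\varphi$ takes a negative value. Let $Z$ be a nonempty closed set of parameters of width $p$ on which $\Phi=T_0$ and $\Psi=0$. Suppose that for every $\eta>0$, each point of $Z$ has a neighborhood in which

$$\eta\|\Phi-T_0\|_{\mathcal F}^2+\Psi>0\quad\text{outside }Z. \tag{2}$$

Then some loss $\ell(T)=\|T-Y\|_{\mathcal F}^2$ produces a spurious valley at width $p$.

*Proof.* Call the left side of (2) $J_\eta$. It vanishes on $Z$, and $Z$ is open and closed in $\{J_\eta\le0\}$. A network whose only active neuron has $\varphi<0$ satisfies $J_\eta<0$ for small $\eta$. Thus each path component of $Z$ is a spurious valley of $J_\eta$.

Let $G^\sharp$ represent $G$ in the inner product of $\mathcal F$, and put $Y=\eta T_0+G^\sharp/2$. After the substitution $\alpha_j\mapsto\eta\alpha_j$, the cost (1) equals $\eta J_\eta$ plus a constant. □

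**Lemma III.3.** Each of $p_0,p_1,p_2$ is at least $n-1$.

*Proof.* For one output and $\beta=0$ this is in [3]. In general, take

$$\varphi=\beta(\|\alpha\|-\alpha_1)|w|^2+(2\beta+1)\alpha_1w_n^2,$$

where subscripts denote coordinates. Then $\varphi(-e_1,e_n)=-1$. Let $T_0=e_1\otimes\operatorname{diag}(I_{n-1},0)$, and let $Z=\Phi^{-1}(T_0)$ at width $n-1$. On $Z$ the hidden weights form a basis of $e_n^\perp$, and each output weight is a positive multiple of $e_1$. Hence $\Psi=0$ on $Z$ and $\Psi\ge0$ nearby, which gives (2). □

The following lemma is the main step in the upper bounds.

**Lemma III.4.** Suppose that more than $(2m+1)n$ neurons are active. Then there is a path along which $\Phi$ is constant, only those neurons move, and one of them ends with $w_j=0$.

*Proof.* Let $U$ be the span of the active hidden weights. Reserve $d\le n$ active neurons whose hidden weights $u_1,\dots,u_d$ form a basis of $U$. Let $I$ index the other active neurons, so that $|I|>2mn$. Put $g_j=\alpha_j\otimes w_j$ for $j\in I$.

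*Step 1: moves that preserve $\Phi$.* Choose $a\le d$ and a solution $v\in\mathbb R^I$ of the linear system

$$\sum_{j\in I}v_jg_j=0. \tag{3}$$

Replace each $w_j$, $j\in I$, by $w_j+tv_ju_a$. The change in $\Phi$ is

$$t\sum_jv_j\alpha_j\otimes(w_ju_a^T+u_aw_j^T)+t^2\Big(\sum_jv_j^2\alpha_j\Big)\otimes u_au_a^T .$$

The first term vanishes by (3). The second is cancelled by subtracting $t^2\sum_jv_j^2\alpha_j$ from the output weight of reserved neuron $a$. Call this path a *move*. Moves change neither the $u_a$ nor the $\alpha_j$ with $j\in I$, and they keep every $w_j$ in $U$.

*Step 2: two bases of a product space.* Among the points reachable by finitely many moves, go to one that maximizes

$$\sum_{C\subseteq I}\operatorname{rank}\{g_j:j\in C\}.$$

A small move cannot lower any of these ranks. By maximality, it therefore changes none of them.

Since $|I|>2mn$, there is a minimal set $C\subseteq I$ with $|C|>2\operatorname{rank}C$. Let $M$ be the span of its vectors. If $M=0$, then some $w_j=0$ and the proof is complete. Otherwise fix any $j\in C$. By minimality and Lemma II.1(a), $C\setminus\{j\}$ splits into independent sets $B_1,B_2$. Together they have at least $2\dim M$ elements, so both are bases of $M$.

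Expanding $g_j$ in $B_1$ gives a solution of (3) with $v_j=1$ and support in $B_1\cup\{j\}$. A small move with this $v$ leaves the vectors of $B_2$ fixed and preserves the rank of $C$. Consequently $g_j+t\,\alpha_j\otimes u_a\in M$ for small $t$. This holds for all $j\in C$ and all $a$, so

$$M=A\otimes U,\qquad A=\operatorname{span}\{\alpha_j:j\in C\}.$$

In particular, no later move takes a vector of $C$ out of $M$.

*Step 3: elimination.* Fix $j,B_1,B_2$ as above. For $a=1,\dots,d$ in turn, we make a move that sets the $u_a$-coordinate of $w_j$ to zero and leaves $B_1,B_2$ bases of $M$.

Take $t=1$, let $v_j$ be the negative of that coordinate, and let $v$ vanish outside $C$. Write $x,y$ for the restrictions of $v$ to $B_1,B_2$. Since both sets are bases, (3) defines an affine bijection $x\mapsto y$. The determinant in $M$ of the moved family $B_1$ is a polynomial in $x$ that is nonzero at $x=0$. The determinant for $B_2$ is a polynomial in $y$ that is nonzero at $y=0$. Both are thus nonzero polynomials in $x$, and some $x$ makes both nonzero. After $d$ such moves, $w_j=0$. □

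The last lemma supplies the subspaces used for the 1-norm lower bound.

**Lemma III.5.** Let $1\le h\le L$ and $\mu\ge1$ be integers, and let $g=\lfloor L/h\rfloor$. There are subspaces $U_c\subset\mathbb R^d$ with $d\le5\cdot2^L$, indexed by at most $\mu(2h+1)2^{g+1}$ symbols $c$, and a family $\mathcal S$ of $\mu2^{2L+g}$ sets of symbols, such that:

(i) for $S\in\mathcal S$, the intersection $\bigcap_{c\in S}U_c$ is a line $\mathbb Ru_S$;

(ii) $u_S\notin U_c$ when $c\notin S$;

(iii) for each $c$, the matrices $u_Su_S^T$ with $c\in S\in\mathcal S$ are linearly independent.

*Proof.* Take $2h+1$ disjoint alphabets. Give $2(L-gh)$ of them $2^{g+1}$ symbols, and give the others $2^g$. Let $\mathcal S$ consist of the $2^{2L+g}$ sets with one symbol from each alphabet. For $\mu>1$, use $\mu$ disjoint copies of this system.

Put $b=\lceil2^L/h\rceil$ and $d=(2h+1)b+1$. Then $d\le3\cdot2^L+2h+2\le5\cdot2^L$. Let $U_c$ be the kernel of a $b\times d$ matrix $A_c$. Let $u_S$ be the vector of signed maximal minors of the $(d-1)\times d$ matrix obtained by stacking the $A_c$, $c\in S$.

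Each requirement is the nonvanishing of a polynomial in the entries of the $A_c$. It suffices to satisfy the requirements one at a time, since a generic choice then satisfies all of them. Condition (iii) implies $u_S\ne0$, which gives (i). Condition (ii) can then be met because $u_S$ does not depend on $A_c$ when $c\notin S$. It remains to satisfy (iii) for one fixed $c$.

Choose $A_c$ of full rank, and write $U_c=\mathbb R^{hb}\oplus\mathbb R^{hb}\oplus\mathbb R$ with coordinates $(x,y,z)$. Split the other $2h$ alphabets of its copy into two groups of $h$, each with at most $L-gh$ large alphabets. Each group has at most $2^L\le hb$ words, where a word is a choice of one symbol per alphabet.

Assign distinct standard basis vectors $x_\sigma\in\mathbb R^{hb}$ to the words $\sigma$ of the first group. For a symbol $a$ of this group, let the rows of $A_a$ be $b$ generic linear forms in $(x,z)$ that vanish at every $(x_\sigma,1)$ with $a\in\sigma$.

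We claim that the $hb$ forms selected by any word $\sigma$ are independent. Consider $k$ of its symbols. The spaces from which their forms are drawn span a space of dimension $hb+1-N$, where $N$ counts the words containing these $k$ symbols. For $k=h$ we have $N=1$. For $1\le k<h$ we have

$$N\le2^{L-k}\le\frac{h-k}{h}\,2^L\le(h-k)b,$$

because $h/(h-k)\le1+k\le2^k$. In both cases the dimension is at least $kb$. Lemma II.1(b), applied to $b$ copies of each space, proves the claim.

Treat the second group in the same way, using $(y,z)$. For $S=\{c\}\cup\sigma\cup\tau$, the vector $u_S$ is then a nonzero multiple of $(x_\sigma,y_\tau,1)$. The blocks $x_\sigma y_\tau^T$ are linearly independent, which proves (iii). □

## IV. Critical Width of QNNs

The cases $\beta=0$ and $\beta>0$ are treated in turn.

### A. Training Without Regularization

**Theorem IV.1.** For $\beta=0$, every sublevel set of $J$ is path connected when $p\ge\min\{3mn+n,\,2D\}$. Moreover,

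$$p_0=\Theta(n\min\{m,n\}).$$

*Proof.* Repeated use of Lemma III.4 gives $P=(2m+1)n$ in Lemma III.1, and Remark II.2 gives $Q=mn$.

If more than $D$ neurons are active, there is a relation $\sum_jv_jw_jw_j^T=0$ among them with some $v_i=1$. The path $\alpha_j-tv_j\alpha_i$, $t\in[0,1]$, preserves $\Phi$ and deactivates neuron $i$. So $P=Q=D$ is also valid. This proves the upper bounds.

For $m\le2$ the lower bound is Lemma III.3. For $m\ge3$ put

$$h=\lfloor(n-1)/2\rfloor,\qquad r=\min\{h,\lfloor(m-1)/2\rfloor\}.$$

Take an $r$-regular bipartite graph on $2h$ of the vertices $1,\dots,n-1$, and regard the other vertices up to $n$ as isolated. For each of its $hr$ edges $f=\{a,b\}$, use a neuron with $w_f=e_a+e_b$. Choose the $\alpha_f$ in $e_m^\perp$ so that any $2r$ of them are independent. Call this point $\theta_0$.

We show that the derivative of $\Phi$ at $\theta_0$ is injective on perturbations with $\delta w_f\perp w_f$ for all $f$. Suppose that

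$$\sum_f\delta\alpha_f\otimes w_fw_f^T+\alpha_f\otimes(w_f\,\delta w_f^T+\delta w_f\,w_f^T)=0. \tag{4}$$

For distinct nonadjacent vertices $a,c$, entry $(a,c)$ of (4) reads

$$\sum_{f\ni a}\delta w_{f,c}\,\alpha_f+\sum_{f\ni c}\delta w_{f,a}\,\alpha_f=0.$$

At most $2r$ distinct edges occur, so all these coefficients vanish. A vertex outside an edge is nonadjacent to at least one of its ends. Hence $\delta w_f$ is supported on $f=\{a,b\}$, and $\delta w_f=s_f(e_a-e_b)$. Entry $(a,b)$ of (4) now gives $\delta\alpha_f=0$. Entry $(a,a)$ gives $\sum_{f\ni a}\pm s_f\alpha_f=0$, so every $s_f=0$.

Apply Lemma III.2 with $\varphi=-\alpha_mw_n^2$, $T_0=\Phi(\theta_0)$, and $Z$ the set of rescalings of $\theta_0$. Every point near $Z$ is a rescaling of some $\theta_0+\delta$, with $\delta$ small and $\delta w_f\perp w_f$. At such a point, $\|\Phi-T_0\|_{\mathcal F}^2$ is at least a positive multiple of $|\delta|^2$, while $|\Psi|=O(|\delta|^3)$. Thus (2) holds, and $p_0\ge hr=\Omega(n\min\{m,n\})$. □

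### B. Training With Regularization

**Theorem IV.2.** Consider the 1-norm penalty. If $m<36\log n$, then

$$\Omega\big(n\min\{2^{m/8},n\}\big)\le p_1\le O\big(n\min\{4^m,n\}\big).$$

If $m\ge36\log n$, then

$$p_1=\Theta\!\left(\frac{mn^2}{\kappa}\right),\qquad \kappa=\left\lceil\frac{\log n}{\log(m/\log n)}\right\rceil .$$

*Proof.* Write $\lambda=\log n$ and $\xi=\max\{36,m/\lambda\}$.

*Upper bounds.* We give two admissible operations. Each lowers the total number of nonzero entries in the output weights of the active neurons.

1. Suppose that more than $D$ active neurons have $\alpha_{j,c}\ne0$ for the same output $c$. There is a nontrivial relation $\sum_jv_j\alpha_{j,c}w_jw_j^T=0$ among them. Choose its sign so that $\sum_jv_j|\alpha_{j,c}||w_j|^2\le0$. Then some $v_j<0$. Multiply each $\alpha_{j,c}$ by $1+tv_j$, and increase $t$ until a factor vanishes.

2. Suppose that more than $(2s+1)n$ active neurons have the same sign pattern $\epsilon\in\{-1,0,1\}^m$, with $s$ nonzero entries. Regard them as a network $\Phi'$ with $s$ outputs. Follow the path of Lemma III.4 until one of their hidden weights, or one of their nonzero output entries, first vanishes. Up to that time their penalty equals $\sum_c\epsilon_c\operatorname{tr}\Phi'_c$, which is constant.

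Repeat these operations until neither applies. At that point there are at most $mD$ nonzero entries, so at most $mD/(s+1)$ active neurons use more than $s$ outputs. The number using at most $s$ outputs is at most $(2s+1)nV_s$, where $V_s=\sum_{i=1}^s2^i\binom mi$. Lemma III.1 with $Q=mn$ gives, for every integer $s\ge0$,

$$p_1<(2s+1)nV_s+\frac{mD}{s+1}+mn. \tag{5}$$

For $s=m$ the middle term can be omitted, which gives $p_1=O(4^mn)$.

Next take $s=\lfloor s_0\rfloor$ with $s_0=\lambda/(4\log\xi)$. Since $m\le\xi\lambda$,

$$V_s\le\sum_{i\le s}\frac{(2\xi\lambda)^i}{i!}\le\Big(\frac{2\mathrm e\,\xi\lambda}{s_0}\Big)^{s_0}=(8\mathrm e\,\xi\log\xi)^{s_0}\le\xi^{3s_0}=n^{3/4}.$$

The first term of (5) is therefore $O(n^2)$. For $m<36\lambda$ the other terms are also $O(n^2)$. For $m\ge36\lambda$ we have $s+1\ge\kappa/4$ and $\kappa\le\min\{m,n\}$, so the whole bound is $O(mn^2/\kappa)$.

*Lower bounds.* Take the system of Lemma III.5 and an integer $\nu\ge1$. We show that

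$$p_1\ge\mu\nu\,2^{2L+g}\quad\text{whenever}\quad m\ge\mu(2h+1)2^{g+1},\quad n-1\ge5\nu2^L. \tag{6}$$

Identify the symbols with outputs, and put $U_c=0$ for the remaining outputs. Embed $\mathbb R^d\otimes\mathbb R^\nu$ in $\mathbb R^{n-1}$, and let $\Pi_c$ be the orthogonal projection onto $U_c\otimes\mathbb R^\nu$. For $w=(w',w_n)$ define

$$\varphi/\beta=\sum_c\big(|\alpha_c||w'|^2-\alpha_c|\Pi_cw'|^2\big)+(\|\alpha\|_1+2\alpha_1)w_n^2 .$$

This has the required form, every term of the sum is nonnegative, and $\varphi(-e_1,e_n)<0$.

Index the neurons by pairs $(S,l)$ with $S\in\mathcal S$ and $1\le l\le\nu$. Let $Z$ be the closed set on which $w_{S,l}=u_S\otimes y_{S,l}$ for some $y_{S,l}\in\mathbb R^\nu$, each $\alpha_{S,l}$ vanishes outside $S$, and

$$\sum_{l=1}^\nu\alpha_{S,l,c}\,y_{S,l}y_{S,l}^T=I_\nu\qquad\text{for all }c\in S\in\mathcal S. \tag{7}$$

The set $Z$ is nonempty. By the law of inertia, (7) forces $y_{S,l}\ne0$ and $\alpha_{S,l,c}>0$ for $c\in S$. On $Z$ we have $\Psi=0$, and $\Phi$ equals the tensor $T_0$ whose output $c$ is $\sum_{S\ni c}u_Su_S^T\otimes I_\nu$.

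Near a point of $Z$, the coefficient of $w_n^2$ is positive for every neuron, so $\Psi\ge0$. Suppose that $\Psi=0$ and $\Phi=T_0$ at such a nearby point. Then each hidden weight has last coordinate zero. Positivity of $\alpha_{S,l,c}$ for $c\in S$, together with (i), puts $w_{S,l}$ in $u_S\otimes\mathbb R^\nu$. Property (ii) then gives $\alpha_{S,l,c}=0$ for $c\notin S$, and property (iii) gives (7). The point thus lies in $Z$, and Lemma III.2 proves (6).

It remains to choose the parameters. Put $L_0=\lfloor\log((n-1)/5)\rfloor\ge1$.

For $m<12$, use Lemma III.3. For $12\le m<36\lambda$, take

$$h=L=\min\{L_0,\lfloor(m-4)/8\rfloor\},\qquad\mu=1,$$

and take $\nu$ as large as (6) allows. Then $p_1\ge(n-1)2^L/5$, as required.

For $m\ge36\lambda$, take $L=L_0$, $h=\min\{L,2\kappa\}$ and $\nu=1$. If $h=L$, then $(2h+1)2^{g+1}\le12\lambda\le m$. Otherwise $2^g\le\sqrt\xi$, and $(2h+1)2^{g+1}\le6\lambda\sqrt\xi\le m$. The largest allowed $\mu$ therefore gives

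$$p_1\ge\frac{m4^L}{4(2h+1)}=\Omega(mn^2/\kappa).\qquad\square$$

**Theorem IV.3.** Consider the 2-norm penalty. For $m\le2$, $p_2=\Theta(n)$, and $p_2<4n$ when $m=2$. For $m\ge3$,

$$p_2=\Theta(n^2\min\{m,n^2\}).$$

*Proof.* For $m=1$ the two penalties coincide. For $m=2$ the lower bound is Lemma III.3.

*Upper bound for two outputs.* Suppose that $q>2n$ neurons are active. After rotating the output coordinates and rescaling the neurons, we may assume that $\alpha_j=(1-\sigma_j^2,2\sigma_j)$. Then $|\alpha_j|=1+\sigma_j^2$. Let $W\in\mathbb R^{q\times n}$ have rows $w_j^T$, and let $S=\operatorname{diag}(\sigma_j)$. We have

$$\Phi_1=W^T(I-S^2)W,\qquad\Phi_2=2W^TSW,\qquad R=\operatorname{tr}W^T(I+S^2)W.$$

As in block Gauss quadrature [14], these quantities depend on $S$ only through $SW$.

Choose a unit vector $x$ orthogonal to the $2n$ columns of $W$ and $SW$. Put

$$S(t)=(1-t)S+t(I-xx^T)S(I-xx^T).$$

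Then $S(t)W=SW$ and $S(1)x=0$. By Lemma II.1(c), $S(t)$ has a continuous orthonormal eigenbasis $o_j(t)$, with eigenvalues $\sigma_j(t)$. The neurons

$$\alpha_j(t)=(1-\sigma_j(t)^2,\,2\sigma_j(t)),\qquad w_j(t)=W^To_j(t)$$

preserve $\Phi$ and $R$.

Two orthonormal eigenbases of one matrix can be joined through such bases, after reordering one of them and changing signs. We can therefore start the path at the standard basis and end it at a basis containing $\pm x$. The corresponding neuron ends with $w_j=0$. Lemma III.1 applies with $P=Q=2n$.

*Upper bound in general.* The values of the network span a subspace $A\subseteq\mathbb R^m$ of dimension at most $\min\{m,D\}$. Moving all $\alpha_j$ linearly to their orthogonal projections on $A$ is admissible. If more than $D\dim A$ neurons remain active, their tensors $\alpha_j\otimes w_jw_j^T$ are dependent. Operation 1 of the previous proof, applied to whole output vectors, then deactivates one of them. Hence $p_2<2D\min\{m,D\}$.

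*Lower bound, first step.* We construct a quadratic map into $\mathbb R^3$ whose norm has many isolated maximizing lines. Take $k\ge2$ planes through the origin of $\mathbb R^3$, no three containing a common line. Let $(a_i,b_i)$ be an orthonormal basis of plane $i$. For $z=(x,y)\in\mathbb R^2$ define

$$\gamma_i(z)=(x^2-y^2)a_i+2xy\,b_i .$$

Then $|\gamma_i(z)|=|z|^2$, and the direction of $\gamma_i(z)$ determines the line through $z$.

For $i<j$, choose a unit vector $d_{ij}$ in planes $i$ and $j$ whose first coordinate is at most zero. Choose $z_{ij},z_{ji}$ with $\gamma_i(z_{ij})=\gamma_j(z_{ji})=d_{ij}$. Let $\rho$ be a linear form on $\mathbb R^2$ that is nonzero at all these vectors. Define

$$U=\Big\{u=(z_1,\dots,z_k):\sum_i\rho(z_i)=0\Big\},\qquad\gamma(u)=\sum_i\gamma_i(z_i).$$

The space $U$ has dimension $2k-1$. The triangle inequality gives $|\gamma(u)|\le|u|^2$, with equality exactly when all nonzero $\gamma_i(z_i)$ have the same direction.

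Let $u_{ij}\in U$ have block $i$ equal to $z_{ij}/\rho(z_{ij})$, block $j$ equal to $-z_{ji}/\rho(z_{ji})$, and all other blocks zero. It attains equality. At any nearby point of equality, blocks $i$ and $j$ are nonzero, so the common direction is $d_{ij}$. This direction lies in no other plane, so the other blocks vanish. The equation defining $U$ then makes the point a multiple of $u_{ij}$. Also, the matrices $u_{ij}u_{ij}^T$ are independent, since only one of them has a nonzero $(i,j)$ block.

*Lower bound, second step.* For $W=(u^1,\dots,u^r)\in U^r$ define

$$\Gamma(W)=\Big(1+\frac{r-1}{2r}\Big)^{-1/2}\Big(\sum_c\gamma(u^c),\ \big(\langle u^c,u^{c'}\rangle\big)_{c<c'}\Big)\in\mathbb R^{3+\binom r2}.$$

The first component inside the parentheses has norm at most $|W|^2$. The Cauchy–Schwarz inequality gives

$$\sum_{c<c'}\langle u^c,u^{c'}\rangle^2\le\sum_{c<c'}|u^c|^2|u^{c'}|^2\le\frac{r-1}{2r}|W|^4 .$$

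Hence $|\Gamma(W)|\le|W|^2$. Equality holds exactly when $W=\epsilon\otimes u$, with $\epsilon\in\{\pm1\}^r$ and $|\gamma(u)|=|u|^2$.

The $N_r=1+\binom r2+\binom r4$ multilinear monomials of degrees 0, 2 and 4 are independent functions on $\{\pm1\}^r$. Choose $N_r$ sign vectors on which their evaluation matrix is invertible. For each chosen $\epsilon$ and each $i<j$, use a neuron with hidden weight $W=\epsilon\otimes u_{ij}$ and output weight $\Gamma(W)$. Call this point $\theta_0$.

The tensors of these neurons are independent. Indeed, a linear relation separates by pairs $(i,j)$, because the $u_{ij}u_{ij}^T$ are independent. For a fixed pair, its coefficients annihilate every function $\epsilon_c\epsilon_{c'}$ and $\epsilon_c\epsilon_{c'}\epsilon_f\epsilon_{f'}$, with repeated indices allowed. They therefore vanish.

Suppose that $m\ge3+\binom r2$ and $n-1\ge r(2k-1)$. Embed $U^r$ isometrically in $\mathbb R^{n-1}$, and pad $\Gamma$ with zero outputs. Write $W$ for the orthogonal projection of $w'$ on $U^r$, and put

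$$\varphi/\beta=|\alpha||w'|^2-\alpha^T\Gamma(W)+(|\alpha|-2\alpha_1)w_n^2 .$$

Then $\varphi(e_1,e_n)<0$, and $\varphi$ vanishes at each neuron of $\theta_0$. Each of these neurons has $\alpha_1\le0$, so $\varphi\ge0$ near it. A nearby zero must satisfy $w=W$, $|\Gamma(W)|=|W|^2$ and $\alpha\in\mathbb R_+\Gamma(W)$. By the two equality analyses, its hidden and output weights are positive multiples of those of the neuron.

By independence of the tensors, a point near $\theta_0$ with $\Psi=0$ and $\Phi=\Phi(\theta_0)$ is thus a rescaling of $\theta_0$. Lemma III.2, with $Z$ the set of these rescalings, gives

$$p_2\ge N_r\binom k2. \tag{8}$$

Take the largest $r$ with $3+\binom r2\le m$ and $3r\le n-1$, and then the largest allowed $k$. We have $r=\Theta(\min\{\sqrt m,n\})$, $k=\Theta(n/r)$ and $N_r=\Theta(r^4)$. The right side of (8) is $\Theta(n^2\min\{m,n^2\})$. □

**Remark IV.4.** By Theorem IV.1 and Remark II.2, the proportionality between expressivity and critical width proposed in [3] holds for unregularized QNNs with any number of outputs. It fails under the 1-norm penalty. For fixed $\varepsilon>0$ and $m\ge n^\varepsilon$, valleys occur at widths of order $mn^2$, although $mn$ neurons suffice for the optimum. The bound of [7] thus has the correct order in this range. It also has the correct order for the 2-norm penalty when $3\le m\le n^2$.

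## V. Numerical Example

The bounds are evaluated here for $n=20481$ inputs and $m=100$ outputs.

### A. Training Without Regularization

Theorem IV.1 excludes spurious valleys from width $6{,}164{,}781$ onward. The bound of [3] is $209{,}745{,}921$.

### B. Training With Regularization

For the 1-norm, (6) with $h=L=12$ and $\mu=\nu=1$ gives a valley at width $2^{25}=33{,}554{,}432$. A global minimizer needs at most $2{,}048{,}100$ neurons.

For the 2-norm, (8) with $r=14$ and $k=731$ gives a valley at width $291{,}628{,}795$. With the same inputs and only two outputs, there are no valleys from width $81{,}924$ onward. With three outputs, there is one at width $52{,}423{,}680$.

## VI. Conclusions

This paper studied the largest width at which a QNN with several outputs can have a spurious valley. Without regularization, it has the same order as the width needed for representation. Under the 1-norm penalty it grows exponentially with the number of outputs until it reaches order $n^2$, and its order is determined for all $m\ge36\log n$. Under the 2-norm penalty it changes from linear to quadratic in $n$ at the third output.

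The leading constants, and the base of the exponential in Theorem IV.2, are not determined. The results concern the square activation and worst-case targets. They establish when connecting paths exist, and do not assert that gradient descent finds them.

## References

[1] M. Soltanolkotabi, A. Javanmard, and J. D. Lee, "Theoretical insights into the optimization landscape of over-parameterized shallow neural networks," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[2] S. S. Du and J. D. Lee, "On the power of over-parametrization in neural networks with quadratic activation," *ICML*, 2018.

[3] L. Venturi, A. S. Bandeira, and J. Bruna, "Spurious valleys in one-hidden-layer neural network optimization landscapes," *J. Mach. Learn. Res.*, vol. 20, 2019; arXiv:1802.06384.

[4] Y. Arjevani, J. Bruna, J. Kileel, E. Polak, and M. Trager, "Geometry and optimization of shallow polynomial networks," arXiv:2501.06074, 2025.

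[5] M. Blondel, V. Niculae, T. Otsuka, and N. Ueda, "Multi-output polynomial networks and factorization machines," *NeurIPS*, 2017.

[6] B. Bartan and M. Pilanci, "Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time," arXiv:2101.02429, 2021.

[7] B. D. Haeffele and R. Vidal, "Global optimality in tensor factorization, deep learning, and beyond," arXiv:1506.07540, 2015.

[8] L. Rodrigues, Z. Yetman Van Egmond, and M. R. Amiri Fard, "Regularized least squares training of quadratic neural networks with applications to system identification," arXiv preprint, September 2026.

[9] A. Horn, "A characterization of unions of linearly independent sets," *J. London Math. Soc.*, vol. 30, 1955.

[10] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

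[12] Q. Nguyen, "On connected sublevel sets in deep learning," *ICML*, 2019.

[13] S. Kim, A. Mishkin, and M. Pilanci, "Exploring the loss landscape of regularized neural networks via convex duality," *ICLR*, 2025.

[14] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.
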